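# Phantom change-points in panel data segmentation via the double CUSUM statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary segmentation of panel data aggregates the CUSUMs of $n$ series into one number at each time point, and splits where that number is largest. We ask which aggregation rules split at true change-points. Among positive, homogeneous, Lipschitz rules, binary segmentation, plain or wild, is consistent if and only if the rule is convex. The double CUSUM statistic is not convex, and its published consistency theorem for multiple change-points is false. We determine the exact extent of the failure: with $N$ well-separated change-points, the algorithm returns between $N$ and $2N-1$ estimates, and the upper bound is attained for every $N$, every $n\ge2$ and every version of the statistic. The recommended post-processing can delete a true change-point, but a different pruning step restores consistency. We also characterise the thresholded sums of CUSUMs that are free of this defect in wide panels.

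## 1. Introduction

Consider the panel model
$$\mathbf x_t=\mathbf f_t+\boldsymbol\varepsilon_t\in\mathbb R^n,\qquad t=1,\dots,T,$$
where $\mathbf f_t$ is piecewise constant. Binary segmentation (BS) applies a single change-point estimator to intervals that may contain several change-points. For one series this works because the noiseless CUSUM peaks at one of them. For a panel, the $n$ CUSUMs must first be aggregated, and the rule for doing so is usually chosen for its power as a test. We ask instead: *which rules keep the peak at a true change-point, and how wrong can BS be under the others?*

The question is prompted by the double CUSUM (DC) statistic of Cho (2016), which has the unusual feature of subtracting the small absolute CUSUMs from the large ones. Suppose that every series in a large panel jumps by $\pm1$ at $T/3$ and at $2T/3$, with random signs. We show that the DC statistic then peaks near $T/2$, where nothing happens. We call such an estimate a *phantom*. It is produced by the signal, so more data do not remove it.

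### 1.1. Literature review

The consistency of BS goes back to Vostrikova (1981) and Venkatraman (1992). It has been extended to particular norms, for example the operator norm (Wang, Yu and Rinaldo, 2021) and the $L^2$ norm (Rice and Zhang, 2022). The sufficiency of convexity is in the spirit of these results. Its necessity and the sharp count of phantoms appear to be new.

Baranowski, Chen and Fryzlewicz (2019) observed that BS can split far from every change in *slope*, and Fryzlewicz (2026) proposed a remedy. There the cause is the temporal contrast. Here the temporal contrast is the ordinary CUSUM, and the cause is the aggregation.

Cho (2016, Theorems 3.3 and 4.1(b)) states that BS with the DC statistic (DCBS) is consistent. Barigozzi, Cho and Fryzlewicz (2018) and Cho and Korkas (2022) build on this statement, and Moen, Glad and Tveten (2024) use it as a benchmark. We give counterexamples with independent Gaussian noise. They do not contradict the single change-point results of Cho (2016), or the guarantees for methods that first isolate each change-point (Pilliat, Carpentier and Verzelen, 2023; Moen et al., 2024).

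### 1.2. Outline of the paper

Section 2 defines the aggregation rules. Section 3 characterises the consistent ones and counts the phantoms. Section 4 concerns the removal of phantoms, and Section 5 treats thresholded sums. Section 6 concludes, and Section 7 contains the proofs.

## 2. Aggregators and the double CUSUM statistic

Let $0=\eta_0<\eta_1<\dots<\eta_N<\eta_{N+1}=T$, where $\eta_1,\dots,\eta_N$ are the change-points, with jumps $\boldsymbol\delta_r=\mathbf f_{\eta_r+1}-\mathbf f_{\eta_r}\neq\mathbf0$. The scales of the series are taken to be known. For $s<b<e$, the CUSUM vector is
$$\mathcal X_{s,b,e}=\omega_{s,b,e}\big(\bar{\mathbf x}_{(b,e]}-\bar{\mathbf x}_{(s,b]}\big),\qquad \omega_{s,b,e}^2=\frac{(b-s)(e-b)}{e-s},$$
where bars denote averages. We write $F_{s,b,e}$ and $Z_{s,b,e}$ for the CUSUMs of the signal and the noise, and drop $s,e$ when they are clear.

An *aggregator* is a function $\Phi:\mathbb R^n\to[0,\infty)$ with the following properties.

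* **(C1)** $\Phi(c\mathbf z)=c\Phi(\mathbf z)$ for $c\ge0$.
* **(C2)** For some norm $\|\cdot\|$ and some $L\ge1$, $\ \|\mathbf z\|\le\Phi(\mathbf z)$ and $|\Phi(\mathbf z)-\Phi(\mathbf z')|\le L\|\mathbf z-\mathbf z'\|$.

Put $\mathcal T_{s,e}=\max_{s<b<e}\Phi(\mathcal X_{s,b,e})$, with $\mathcal T_{s,s+1}=0$.

**The BS algorithm.** Start with $(0,T]$ and a threshold $\pi$. On an interval $(s,e]$, stop if $\mathcal T_{s,e}\le\pi$. Otherwise record a maximiser $b$ and repeat on $(s,b]$ and $(b,e]$. The output is $\hat\eta_1<\dots<\hat\eta_{\hat N}$.

A *wild version* of BS (cf. Fryzlewicz, 2014) maximises also over an arbitrary collection of subintervals of $(s,e]$ that includes $(s,e]$. Plain BS is a special case.

To define the DC statistic, let $A_m(\mathbf z)$ be the average of the $m$ largest $|z_j|$. For $\varphi\in[0,1]$ and $\gamma\ge0$, put
$$u_m=\frac{m(2n-m)}{2n},\qquad a_m=\gamma+u_m^\varphi,\qquad \mathcal D_m=a_m\Big(A_m-\frac{nA_n-mA_m}{2n-m}\Big).$$
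The choice $\gamma=0$ gives Cho's $\mathcal D^\varphi_m$, and $\varphi=1/2$, $\gamma=\gamma_n$ gives her combined statistic. We normalise by setting $\Phi^{\rm DC}=\max_m\mathcal D_m/a_n$. Rearranging,
$$\mathcal D_m/a_n=w_m(2A_m-A_n),\qquad w_m=\frac{na_m}{(2n-m)a_n},\tag{1}$$
where $w_m$ increases to $w_n=1$. Each $A_m$ is a norm, and $A_n\le A_m$. Hence $\Phi^{\rm DC}$ is an aggregator with $L=3$ in every dimension, for the norm
$$\|\mathbf z\|=\max_mw_mA_m(\mathbf z),\qquad\text{which satisfies } A_n(\mathbf z)\le\|\mathbf z\|\le\|\mathbf z\|_\infty .$$

It is not convex when $n\ge2$. Indeed, $a_m/m<a_1$ for $m\ge2$. So for distinct coordinate vectors $\mathbf e_i,\mathbf e_j$ and sufficiently small $|y/x|$,
$$\Phi^{\rm DC}(x\mathbf e_i+y\mathbf e_j)=\frac{a_1}{a_n}\Big(|x|-\frac{|y|}{2n-1}\Big).\tag{2}$$

**Remark 2.1.** Between change-points, $\omega_bF_b$ is affine in $b$, while $\omega_b$ is strictly concave. Let $M=\max_b\Phi(F_b)>0$. On any stretch where $\Phi(\omega_bF_b)$ is convex, the function $\Phi(\omega_bF_b)-M\omega_b$ is strictly convex and non-positive, so there is no maximiser inside the stretch.

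By (1), $\Phi^{\rm DC}$ is convex on each closed orthant. A noiseless DC maximum therefore lies either at a change-point or where the CUSUM of some series changes sign.

The second possibility is missed in Cho (2016, Sections 8.2–8.3). The argument there takes the signs that produce the absolute values to maximise $\mathcal D_m$ over all choices of signs. In fact, reversing the signs of the $n-m$ smallest entries increases it, unless they vanish.

## 3. Consistency of binary segmentation

A *profile* is a left-continuous step function $\mathbf g:(0,1]\to\mathbb R^n$ with finitely many jumps. It generates the signals $\mathbf f_t=\mathbf g(t/T)$. The asymptotic results use two further conditions.

* **(C3)** The entries of the noise are independent standard normal variables.
* **(C4)** The threshold satisfies $\pi/\sqrt{\log T}\to\infty$ and $\pi/\sqrt T\to0$.

We write w.h.p. for "with probability tending to one".

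### 3.1. Characterisation of consistent aggregators

**Theorem 3.1.** *Fix $n$ and an aggregator $\Phi$, and assume (C3)–(C4).*

*(a) If $\Phi$ is convex, then for every profile there is $C$ such that, w.h.p., every wild version of BS gives $\hat N=N$ and $\max_r|\hat\eta_r-\eta_r|\le C\log T$.*

*(b) If $\Phi$ is not convex, there are a profile with $N=2$ and a constant $c>0$ such that, w.h.p., every wild version of BS makes a first split at distance at least $cT$ from both change-points.*

Thus any departure from convexity, however slight, causes inconsistency, and searching over subintervals does not help.

The same condition governs the test on which BS is based.

**Corollary 3.1.** *BS is consistent for all profiles if and only if the test that rejects when $\mathcal T_{0,T}>\pi$ is admissible. Here $T\ge2$ and $\pi>0$ are arbitrary, and admissibility is among tests of a constant against a non-constant mean that are based on the centred panel, under (C3). In particular, the DC test is inadmissible for $n\geq2$.*

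### 3.2. The number of phantoms

The next result is deterministic and allows any dimension. For $N\ge1$, put
$$\Delta=\min_{0\le r\le N}(\eta_{r+1}-\eta_r),\qquad\kappa_r=\|\boldsymbol\delta_r\|,\qquad\kappa=\min_r\kappa_r.$$
Let $\lambda>0$ satisfy
$$\lambda\ge2\max_{0\le s<e\le T}(e-s)^{-1/2}\Big\|\sum_{t=s+1}^e\boldsymbol\varepsilon_t\Big\|.\tag{3}$$
Suppose, for example, that the noise is centred, uniformly sub-Gaussian and independent over time, and that $n$ grows at most polynomially in $T$. For the DC norm, a union bound gives (3) w.h.p. with $\lambda\asymp\sqrt{\log T}$, whatever the cross-sectional dependence.

**Theorem 3.2.** *Let $\Phi$ be any aggregator, and suppose that*
$$64L^2\lambda\,\frac T\Delta\le\pi<\frac{\kappa\Delta}{8\sqrt T}.$$
*Then BS places an estimate within $64\pi^2/\kappa_r^2$ of each $\eta_r$, and*
$$N\le\hat N\le2N-1.$$

The DC statistic attains the upper bound.

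**Theorem 3.3.** *Assume (C3)–(C4). In each of the following cases, DCBS returns $\hat N=2N-1$ w.h.p.*

*(a) The values $n\ge2$, $N\ge1$, $\varphi$ and $\gamma$ are arbitrary and fixed, and the profile is suitably chosen.*

*(b) $N$ is a power of two, $n$ is even and $\varphi\le1/2$. Half of the series follow the staircase $\lceil Nt-1/2\rceil$, and half follow the square wave $0.45(-1)^{\lceil Nt-1/2\rceil}$. There is then a phantom within $o(T)$ of the midpoint of every two adjacent change-points.*

*(c) $n\to\infty$, and each series jumps by $\pm1$ at $\lfloor T/3\rfloor$ and $\lfloor2T/3\rfloor$, with independent fair signs. The phantom is then at $T/2+o(T)$.*

*In (b) and (c), $n$ grows at most polynomially in $T$, and $\gamma$ may depend on $n$.*

**Remark 3.1.** These examples satisfy the assumptions of Cho (2016, Theorem 3.3) with $\beta=1$. Any $\pi$ with $\log T\ll\pi\ll\sqrt T$ lies in the range permitted there. With $n\to\infty$, cases (b) and (c) likewise contradict her Theorem 4.1(b). Her algorithm trims $O(\log^2T)$ points from the ends of each interval. This changes nothing, since the splits in Theorem 3.3 are at distances of order $T$ from each other and from $0$ and $T$.

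## 4. Removal of phantoms

### 4.1. Local re-testing

Cho (2016, Remark 3.4) adds a post-processing step. It retains $\hat\eta_r$ only if $\mathcal T_{\hat\eta_r-d_r,\hat\eta_r+d_r}>\pi$, where $d_r$ is half the distance from $\hat\eta_r$ to its nearest neighbour. This removes the phantoms of Theorem 3.3, whose windows contain no change-point. However, a phantom can also shrink the window of a correct estimate.

**Theorem 4.1.** *Assume (C3), and take any $\varphi$, $\gamma$ and any thresholds with $\log T\ll\pi\ll\sqrt T$. For $T$ divisible by nine, there are bounded signals with $n=2T^3$ and change-points $4T/9$ and $5T/9$, at both of which every series jumps by at least one in modulus, such that w.h.p. post-processed DCBS has no estimate within $T/10$ of $\eta_1$.*

### 4.2. Pruning to a smallest acceptable subset

Call $\mathcal B\subset\{1,\dots,T-1\}$ *$\pi$-acceptable* if $\mathcal T_{s,e}\le\pi$ for all consecutive $s<e$ in $\mathcal B\cup\{0,T\}$. The output of BS is $\pi$-acceptable by construction. We propose to keep a smallest $\pi^*$-acceptable subset of it, for some $\pi^*>\pi$. This is a shortest path problem on $\hat N+2$ vertices. The principle of choosing the simplest acceptable fit is taken from Frick, Munk and Sieling (2014); see Cho and Kirch (2022) for a related way of pruning candidates.

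**Theorem 4.2.** *Let $\Phi$ be any aggregator, let $\pi\ge\lambda$, and suppose that $17L\pi\le\pi^*<\kappa\Delta/(8\sqrt T)$. Then the pruned output has exactly $N$ points, and its $r$th point is within $64(\pi^*)^2/\kappa_r^2$ of $\eta_r$.*

For the DC statistic with $\lambda\asymp\sqrt{\log T}$ and $\kappa\asymp1$, this requires only $\Delta\ge C\sqrt{T\log T}$ and gives errors $O(\log T)$. The original claim required $\Delta\asymp T^\beta$ with $\beta>6/7$, and gave errors $O(T^{5(1-\beta)}\log^2T)$ under its mixing assumptions.

## 5. Thresholded sums in wide panels

Several statistics have the form $\sum_j\psi(\mathcal X^j_{0,b,T})$, where $j$ indexes the series, and are not homogeneous. Two examples, with $a>0$ and $\xi$ standard normal, are
$$\psi^{\rm SBS}(x)=|x|\,\mathbb I(|x|>a),\qquad\psi^{\rm LGS}(x)=(x^2-\nu_a)\,\mathbb I(|x|>a),\qquad\nu_a=\mathbb E(\xi^2\mid|\xi|>a).$$
The first is due to Cho and Fryzlewicz (2015). The second is due to Liu, Gao and Samworth (2021), and is applied to CUSUMs by Moen et al. (2024).

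A *wide panel* has fixed $T$ and $N\ge1$, and consists of finitely many signal rows, repeated equally often as $n\to\infty$. Torgovitski (2015) studies weighted sums of squared CUSUMs with $T$ fixed and $n\to\infty$. In this regime, what matters is convexity after smoothing by the noise.

**Theorem 5.1.** *Assume (C3). Let $\psi$ be even, measurable and polynomially bounded, with $\bar\psi(\mu)=\mathbb E\psi(\mu+\xi)$ non-constant. The maximisers of $\sum_j\psi(\mathcal X^j_{0,b,T})$ are true change-points w.h.p. in every wide panel if and only if $\bar\psi$ is convex. For every $a>0$, this condition fails for $\psi^{\rm SBS}$ and holds for $\psi^{\rm LGS}$.*

This does not contradict the consistency theorem of Cho and Fryzlewicz (2015), in which $T\to\infty$.

## 6. Conclusions

Convexity decides whether a homogeneous aggregator can be used in binary segmentation. The subtraction that defines the DC statistic destroys convexity, and the algorithm can then place a phantom between every two adjacent change-points. Under the conditions of Theorem 3.2 it does no worse, and pruning recovers the true segmentation.

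Two matters are left open.

* The consistency results of Barigozzi et al. (2018) and Cho and Korkas (2022) need to be revisited. We have not constructed counterexamples within their factor and GARCH models.
* We have not studied finite-sample performance or bootstrap thresholds, and the constants in Theorems 3.2 and 4.2 are not optimised.

## 7. Proofs

### 7.1. Preliminary results

Fix $(s,e]$ and put
$$\theta_b=\tfrac12\log\frac{b-s}{e-b},\qquad\rho_{b,c}=\exp(-|\theta_b-\theta_c|).$$
Computing the CUSUM of a single step and using linearity gives
$$F_b=\sum_{r:\,s<\eta_r<e}\omega_{\eta_r}\rho_{b,\eta_r}\boldsymbol\delta_r.\tag{4}$$
For $s<c<b<e$,
$$1-\rho_{b,c}^2=\frac{(b-c)(e-s)}{(e-c)(b-s)}=\frac{\omega^2_{s,c,b}}{\omega^2_{s,c,e}}\ge\frac{b-c}T,\tag{5}$$
and symmetrically for $b<c$.

The weights defining $\mathcal X_b$ and $\mathcal X_c$ are unit vectors with inner product $\rho_{b,c}$. Any linear combination of them has at most three constant pieces on $(s,e]$. So (3) and the Cauchy–Schwarz inequality give
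$$\|Z_b\|\le\lambda,\qquad\|Z_b-\rho_{b,c}Z_c\|\le\lambda(1-\rho_{b,c}^2)^{1/2}.\tag{6}$$

Define the *energy* of $\eta_r$ in $(s,e]$ as $\mathcal E_r=\kappa_r\omega_{s,\eta_r,e}$ if $s<\eta_r<e$, and as zero otherwise. It cannot increase when the interval shrinks. For $s<\eta_r<e$, put $\ell_r=\min(\eta_r-s,e-\eta_r)$. Then
$$\ell_r/2\le\omega_{\eta_r}^2\le\min(\ell_r,T/4),\qquad\mathcal T_{s,e}\le L\Big(\sum_r\mathcal E_r+\lambda\Big).\tag{7}$$

The first lemma is a version of a standard bound (cf. Cho, 2016, Lemma 8.7).

**Lemma 7.1.** *If $s<\eta_r<e$, then $\kappa_r\min(\Delta,\ell_r)\le4\omega_{\eta_r}(\mathcal T_{s,e}+\lambda)$.*

*Proof.* Let
$$S_b=\omega_bF_b=\frac{b-s}{e-s}\sum_{t=s+1}^e\mathbf f_t-\sum_{t=s+1}^b\mathbf f_t,$$
so that $S_s=S_e=\mathbf0$. For $h=\min(\Delta,\ell_r)$ we have $h\boldsymbol\delta_r=2S_{\eta_r}-S_{\eta_r-h}-S_{\eta_r+h}$. Now use $\|S_b\|\le\omega_b(\mathcal T_{s,e}+\lambda)$ and the concavity of $\omega_b$. ∎

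**Lemma 7.2.** *If $\lambda\le\pi<\kappa\Delta/(8\sqrt T)$, then every $\pi$-acceptable set has a point within $64\pi^2/\kappa_r^2<\Delta/2$ of each $\eta_r$. In particular, it has at least $N$ points.*

*Proof.* Suppose $\eta_r$ lies strictly inside one of the segments. Lemma 7.1 gives $\kappa_r\min(\Delta,\ell_r)\le8\pi\omega_{\eta_r}$. Since $8\pi\omega_{\eta_r}\le4\pi\sqrt T<\kappa\Delta$, the minimum is $\ell_r$. Hence $\kappa_r\ell_r\le8\pi\sqrt{\ell_r}$, and
$$\ell_r\le64\pi^2/\kappa_r^2<\Delta^2/T\le\Delta/2.$$
In particular, the nearer endpoint is neither $0$ nor $T$. ∎

The next lemma shows, without convexity, that a split cannot fall far outside the range of the change-points.

**Lemma 7.3.** *Let $b$ be a maximiser on $(s,e]$, with value $M>0$, and let $s<c<b$. If the change-points in $(c,e)$ have total energy at most $M/(4L)$, then*
$$(1-\rho_{b,c}^2)^{1/2}\le4L\lambda/M.$$
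*The same holds for $b<c<e$, with $(s,c)$ in place of $(c,e)$.*

*Proof.* Write $\rho=\rho_{b,c}$. By (4), the coefficient of $\omega_{\eta_r}\boldsymbol\delta_r$ in $F_b-\rho F_c$ is

* zero, if $\eta_r\le c$;
* $\rho_{b,\eta_r}(1-\rho_{c,\eta_r}^2)$, if $c<\eta_r<b$;
* $\rho_{b,\eta_r}(1-\rho^2)$, if $\eta_r\ge b$.

All of these lie in $[0,1-\rho^2]$. Since $\Phi(\rho\mathcal X_c)\le\rho M$, (C2) and (6) give
$$M\le\rho M+(1-\rho^2)M/4+L\lambda(1-\rho^2)^{1/2}.$$
The claim follows from $1-\rho\ge(1-\rho^2)/2$. The other case is symmetric. ∎

For a profile $\mathbf g$, define $G(s,b,e)$ on $0\le s\le b\le e\le1$ as the CUSUM with integrals in place of sums, and set $G=\mathbf0$ when $b\in\{s,e\}$. It is continuous, and (4) and Remark 2.1 apply to it. The value $\mathbf f_t$ differs from the average of $\mathbf g$ over $((t-1)/T,t/T]$ only if that cell contains a jump. Therefore
$$\big\|T^{-1/2}\mathcal X_{s,b,e}-G(s/T,b/T,e/T)\big\|\le T^{-1/2}\Big(\lambda+\sum_r\kappa_r\Big).\tag{8}$$
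Whenever (C3) is assumed and $T\to\infty$, we work on the event that (3) holds with $\lambda\asymp\sqrt{\log T}$, both for $\|\cdot\|$ and for $\|\cdot\|_\infty$.

**Lemma 7.4.** *Suppose that $k=pn\ge1$ entries of $\mathbf z$ have modulus $x$ and the others have modulus $y\le x$. Then*
$$\Phi^{\rm DC}(\mathbf z)=\max\Big\{q\Big(x-\frac{1-p}{2-p}\,y\Big),\ px+(1-p)y\Big\},\qquad q=\frac{a_k}{a_n}\in\big[\{p(2-p)\}^\varphi,1\big].$$

*Proof.* The two terms are $\mathcal D_k/a_n$ and $\mathcal D_n/a_n$. For $m\le k$, (1) shows that $\mathcal D_m\le\mathcal D_k$. For $m\ge k$, write
$$\mathcal D_m=\frac{a_m}{u_m}B_m,\qquad B_m=m(A_m-A_n/2).\tag{9}$$
Here $B_m$ is affine on $[k,n]$. Also $u_m/a_m$ is concave in $m$, because $u_m$ is concave and $u\mapsto u/(\gamma+u^\varphi)$ is non-decreasing and concave. So $B_m-\max(\mathcal D_k,\mathcal D_n)\,u_m/a_m$ is convex on $[k,n]$. It is non-positive at both ends, and hence throughout. ∎

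### 7.2. Proofs of Theorem 3.1 and Corollary 3.1

**Part (a).** If $N=0$, the result follows from (7), so let $N\ge1$. Fix $c_1>0$. Let $b$ be a maximiser on any interval $(s,e]$, with value $M\ge c_1\sqrt T$. We claim that $b$ is at distance of order $T$ from $s$ and $e$, and within $K\lambda^2$ of a change-point, where $K$ depends only on $c_1$, $\mathbf g$ and $\Phi$.

The first assertion follows from $M\le L(2\omega_b\max_t\|\mathbf f_t\|+\lambda)$. By (7), $(s,e)$ contains a change-point. If $b$ lies before the first or after the last one in $(s,e)$, the second assertion follows from Lemma 7.3 and (5).

Otherwise, unless $b$ is itself a change-point, $b=p\eta+(1-p)\eta'$ for consecutive change-points $\eta<\eta'$ in $(s,e)$ and some $p\in(0,1)$. With $\tilde\omega=\omega_{\eta,b,\eta'}$,
$$\omega_b\mathcal X_b=p\,\omega_\eta\mathcal X_\eta+(1-p)\,\omega_{\eta'}\mathcal X_{\eta'}+\tilde\omega Z_{\eta,b,\eta'}.$$
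Convexity and (C1)–(C2) give
$$M\{\omega_b-p\omega_\eta-(1-p)\omega_{\eta'}\}\le L\lambda\tilde\omega.$$
The second derivative of $\omega_b$ in $b$ is at most $-2T^{-3/2}$. So the term in braces is at least $T^{-3/2}(b-\eta)(\eta'-b)\ge T^{-3/2}\Delta\tilde\omega^2$. As $\Delta\asymp T$, we obtain $\tilde\omega=O(\lambda)$, which proves the claim.

Now suppose inductively that the current interval has endpoints within $K\lambda^2$ of $\eta_i$ and $\eta_j$, where $i<j$. If $j=i+1$, then (7) bounds the statistic on every subinterval by $O(\lambda)$, and the algorithm stops.

If $j>i+1$, Lemma 7.1 applied to $\eta_{i+1}$ gives
$$\mathcal T_{s,e}\ge\kappa\Delta/(4\sqrt T)-\lambda\ge c_1\sqrt T>\pi$$
for large $T$, with $c_1$ independent of $K$. Apply the claim to the selected subinterval. The split is within $K\lambda^2$ of some $\eta_r$ with $i<r<j$, which completes the induction.

**Part (b).** We first find $\mathbf z$, $\mathbf v$ and $t_0\in(0,1)$ such that
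$$\Phi(\mathbf z)=1,\qquad\Phi(\mathbf z+t\mathbf v)\le1-t^2\quad\text{for }|t|\le t_0.\tag{10}$$
Along some segment $\mathbf y+t\mathbf v_0$, $t\in[0,1]$, the function $\Phi$ exceeds its chord somewhere. For small $c>0$, this excess plus $ct^2$ has an interior maximum. At the corresponding point $\mathbf z$, for some $l$ and all small $|t|$,
$$\Phi(\mathbf z+t\mathbf v_0)\le\Phi(\mathbf z)+lt-ct^2.$$
Since $\Phi\ge0$, we have $\mathbf z\ne\mathbf0$, and we may rescale so that $\Phi(\mathbf z)=1$. For $\mathbf v=\mathbf v_0-l\mathbf z$ and small $|t|$,
$$\Phi(\mathbf z+t\mathbf v)=(1-lt)\,\Phi\Big(\mathbf z+\frac t{1-lt}\mathbf v_0\Big)\le1-\frac{ct^2}{1-lt}.$$
Rescaling $\mathbf v$ gives (10). By (10), $\mathbf v$ is not a multiple of $\mathbf z$.

Rescale time to $(-1,1]$. Let the profile equal $-\mathbf z$ on $(-1,-h]$, $\mathbf v$ on $(-h,h]$ and $\mathbf z$ on $(h,1]$. Then
$$\Phi(G(-1,0,1))=\sqrt2(1-h).$$

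Consider a split at $b=h$ on any interval, and put $a=h-s$. Since $\|G\|\le\sqrt a\,(2\|\mathbf z\|+\|\mathbf v\|)$, there is $a_0>0$, independent of $h$, such that $\Phi(G)\le1$ when $a\le a_0$. Choose $h$ so small that $\sqrt2(1-h)>1$, $2h<a_0$ and $h/(a_0-h)\le t_0$. For $a>a_0$,
$$G(s,h,e)=2\omega_{s,h,e}\Big(1-\frac ha\Big)\Big(\mathbf z-\frac h{a-h}\mathbf v\Big),$$
and hence
$$\Phi(G(s,h,e))\le2\omega_{s,h,e}\Big(1-\frac ha\Big)\Big(1-\frac{h^2}{(a-h)^2}\Big)\le\sqrt2(1-h)\sqrt{1-h^2}.$$
The last step holds because each factor is largest at $a=1+h$, $e=1$. The same bounds hold at $b=-h$, with $a=e+h$ and the sign of $\mathbf v$ reversed.

By uniform continuity, all triples $(s,b,e)$ with $b$ near $\pm h$ fall short of $\Phi(G(-1,0,1))$ by a fixed margin. Every wild version examines the whole interval, so (8) and (C4) finish the proof. ∎

**Corollary 3.1.** We use the following theorem (Birnbaum, 1955; Stein, 1956; Matthes and Truax, 1967). For $Y\sim\mathcal N(\mu,I_d)$, a test of $\mu=0$ against $\mu\ne0$ is admissible if and only if, up to a null set, it accepts exactly on a closed convex set.

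The centred panel has this form with $d=n(T-1)$. If $\Phi$ is convex, the acceptance region $\mathcal A=\{\mathcal T_{0,T}\le\pi\}$ is closed and convex.

Conversely, suppose that $\mathcal A$ agrees with a closed convex set up to a null set. Both sets are the closures of their non-empty interiors, so they coincide and $\mathcal A$ is convex. On the subspace of centred single steps $\boldsymbol\delta$ at a fixed $\eta$, (4) gives $\mathcal T_{0,T}=\omega_\eta\Phi(\boldsymbol\delta)$. Thus $\{\Phi\le1\}$ is convex, and so is $\Phi$. Now apply Theorem 3.1. ∎

### 7.3. Proof of Theorem 3.2

Lemma 7.2 gives the localisation and $\hat N\ge N$.

Call a change-point *live* in an interval if its energy there exceeds $\tau=\pi/(4L)$. By (7), a change-point in $(s,e)$ that is not live has $\ell_r\le2\tau^2/\kappa^2<\Delta$. It is therefore the first or the last change-point in $(s,e)$. In particular, an interval with no live change-point has $\mathcal T_{s,e}\le L(2\tau+\lambda)\le\pi$, and is not split.

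We show by induction on $k\ge1$ that an interval with $k$ live change-points receives at most $2k-1$ splits in total. Suppose it is split at $b$, with value $M>\pi$.

*Case 1: there are live change-points strictly on both sides of $b$.* Let their numbers be $k_1$ and $k_2$. Energies do not increase, so the total is at most $1+(2k_1-1)+(2k_2-1)\le2k-1$.

*Case 2: there are none on one side, say the right.* Let $\eta_r\le b$ be the last live change-point. It suffices to show that $\eta_r$ is not live in $(s,b]$, for the total is then at most $1+\max(0,2k-3)\le2k-1$. This is clear if $\eta_r=b$.

If $\eta_r<b$, then $(\eta_r,e)$ contains at most one change-point, whose energy is at most $\tau<M/(4L)$. So Lemma 7.3 applies with $c=\eta_r$. Also, by Lemma 7.1, (7) and $\Delta\le T/2$,
$$\mathcal E_r\le\frac{8M\omega_{\eta_r}^2}{\min(\Delta,\ell_r)}\le\frac{4MT}\Delta.$$
By (5), the energy of $\eta_r$ in $(s,b]$ is
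$$\mathcal E_r\,(1-\rho^2_{b,\eta_r})^{1/2}\le\frac{4MT}{\Delta}\cdot\frac{4L\lambda}M\le\tau.\qquad∎$$

### 7.4. Proof of Theorem 3.3

In each case Theorem 3.2 applies w.h.p. It gives $\hat N\le2N-1$ and an estimate within $o(T)$ of each change-point. It remains to find $N-1$ splits at distance of order $T$ from all change-points.

**Part (a).** By induction on $N$, we construct a profile with change-points $\tau_1<\dots<\tau_N$, compact intervals $J_r\subset(\tau_r,\tau_{r+1})$ for $r<N$, and $J_N=\{1\}$, such that:

1. the jump at $\tau_1$ is a multiple of a coordinate vector $\mathbf e_i$;
2. for $r<N$ and $e\in J_{r+1}$, all maximisers of $b\mapsto\Phi^{\rm DC}(G(0,b,e))$ lie in the interior of $J_r$.

By compactness, property 2 holds with a positive margin. Then (8) shows that DCBS splits successively in $TJ_{N-1},\dots,TJ_1$, as required.

The case $N=1$ is trivial. Given a profile for $N$, choose $j\ne i$ and add $H\mathbf e_j$ on $(\tau_1-h,\tau_1]$. This creates a new first change-point, which satisfies property 1. It changes $G$ by at most $H\sqrt h$, so the existing instances of property 2 persist when $H\sqrt h$ is small.

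For $e\in J_1$ we now have $G(0,b,e)=x(b)\mathbf e_i+y(b)\mathbf e_j$. Below, $c,C>0$ do not depend on $e\in J_1$, on $H$, or on sufficiently small $h$. On $I=[\tau_1-h,\tau_1]$,
$$c\le|x(\tau_1)|-Ch\le|x(b)|\le|x(\tau_1)|.$$
On the same interval, $\omega_by(b)$ is affine, running from $Hh(\tau_1-h)/e$ to $-Hh(1-\tau_1/e)$. So $|y|\le CHh$ on $I$, $|y|\ge cHh$ at both ends, and $y$ vanishes at an interior point.

Choose $H>(2n-1)C/c$, and then choose $h$ small. By (2), the DC value at the zero of $y$ exceeds its values at both ends of $I$. By (4), the values outside $I$ are smaller than the value at the nearer end.

Thus the maximisers, over all $e\in J_1$, form a compact subset of the interior of $I$. Enclose them in the interior of a compact interval contained in $(\tau_1-h,\tau_1)$, and relabel. This completes the induction.

**Part (b).** Rescale time to $(0,N]$. Here $p=1/2$, and $q\in[\sqrt3/2,1]$ in Lemma 7.4. We show that on an interval with integer endpoints and even length $k$, the midpoint is the unique maximiser. Up to additive constants and signs, we may take the interval to be $(0,k]$.

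Let $d$ be the distance from $b$ to the nearest integer. Integration shows that the moduli $x,y$ of the CUSUMs of the staircase and the square wave satisfy
$$\omega_bx=\tfrac12\{b(k-b)+d^2\},\qquad\omega_by=0.45\,d.$$
Since $b(k-b)\ge d$, we have $y\le x$. Hence
$$\Phi^{\rm DC}=\max\{q(x-y/3),\ (x+y)/2\}.$$
Both $\omega_bx$ and $\omega_by$ are affine between consecutive multiples of $1/2$. By Remark 2.1, only these multiples can be maximisers.

Put $c=2\sqrt{b(k-b)}/k$, and measure $x,y$ in units of $k^{3/2}/4$. At integers, $x=c$ and $y=0$. The value there is $qc$, which equals $q$ only at the midpoint.

At half-integers, $1/k\le c\le\sqrt{1-k^{-2}}$ and
$$x-\frac y3=c+\frac{0.4}{k^2c},\qquad x+y=c+\frac{2.8}{k^2c}.$$
The first expression is convex in $c$. At the ends of the range it equals $1.4/k$ and $(1-0.6k^{-2})/\sqrt{1-k^{-2}}$, both less than one. The second expression equals $5.8/(2\sqrt3)$ for $k=2$, and is at most $1+2.8/k\le1.7$ for $k\ge4$. In both cases it is less than $\sqrt3\le2q$. So the value at a half-integer is less than $q$.

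The limiting criterion is continuous in $(s,b,e,q)$, and (8) is uniform in $n$. Hence the first $\log_2N$ levels of DCBS split at $iT/N+o(T)$, for $i=1,\dots,N-1$.

**Part (c).** The proportion $p$ of series whose two jumps agree in sign tends to $1/2$ in probability. By (4), in units of $\omega_{1/3}$, the two kinds of series have CUSUM moduli
$$x=\rho_{b,1/3}+\rho_{b,2/3},\qquad y=|\rho_{b,1/3}-\rho_{b,2/3}|.$$
By Lemma 7.4 and continuity, it suffices to treat $p=1/2$ and $q\in[3/4,1]$. By Remark 2.1, only $1/3$, $1/2$ and $2/3$ can be maximisers.

At $1/2$, $(x,y)=(\sqrt2,0)$ and the value is $q\sqrt2$. At the other two points, $(x,y)=(3/2,1/2)$ and the value is $\max(4q/3,1)<q\sqrt2$. Now apply (8). ∎

### 7.5. Proofs of Theorems 4.1–4.2

**Theorem 4.1.** Put $k=n/2$, $d=\lceil2\pi^2\rceil$ and $b_0=\eta_1+d$. At $\eta_1$, let the first $k$ series jump by $1$ and the others by $-1$. At $\eta_2$, let all series jump by $(T-b_0)/b_0$, which tends to $5/4$.

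On $(0,T]$, let $x_b$ and $y_b$ be the noiseless CUSUMs of the two groups. For $\eta_1\le b\le\eta_2$, (4) gives
$$x_b=R\cosh v,\qquad y_b=R\sinh v,\qquad v=\theta_b-\theta_{b_0},$$
where $R=2\omega_{\eta_1}\rho_{b_0,\eta_1}\asymp\sqrt T$ and $|v|\le\log(5/4)$. For other $b$, the pair $(x_b,y_b)$ is $\rho<1$ times its value at the nearer change-point. Thus $|y_b|\le x_b/4$ everywhere.

*Step 1: the maximising $m$ is $k$.* By Lemma 7.4, $\Phi^{\rm DC}(F_b)\le x_b$ and $\Phi^{\rm DC}(F_{b_0})=qR\ge3R/4$. So only points with $x_b\ge R/2$ can be maximisers. At these points, the first $k$ entries of $\mathcal X_b$ are positive and are the largest in modulus.

For $m\ge k$, the increments of $B_m$ in (9) are at most $|y_b|-(x_b+|y_b|)/4+2\lambda<0$. As $a_m/u_m$ is non-increasing, $\mathcal D_m\le\mathcal D_k$.

For $m<k$, we have $A_m-A_k\le2\lambda(k-m)/k$, and (1) gives
$$\frac{\mathcal D_m}{\mathcal D_k}\le\Big(1-\frac{k-m}{4k}\Big)\Big(1+\frac{4\lambda(k-m)}{kA_k}\Big)<1.$$
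Therefore, at these points,
$$q^{-1}\Phi^{\rm DC}(\mathcal X_b)=\frac1k\sum_{j\le k}\mathcal X^j_b-\frac1{3k}\sum_{j>k}|\mathcal X_b^j|.\tag{11}$$

*Step 2: the first split is exactly $b_0$.* Let $W(y)=\mathbb E|y+\xi|$. The right side of (11) has mean $\mu_b=x_b-W(y_b)/3$. By Gaussian concentration, w.h.p. it is within $O(\sqrt{\log T/n})=o(1/T)$ of $\mu_b$ for all $b$. It suffices to show that $\mu_{b_0}-\mu_b\ge c/T$ for all integers $b\ne b_0$ and some $c>0$.

On $[\eta_1,\eta_2]$,
$$\mu_{b_0}-\mu_b=\frac{W(y_b)-W(0)}3-R(\cosh v-1),$$
and
$$R(\cosh v-1)=|y_b|\tanh(|v|/2)\le\min\Big(\frac{|y_b|}9,\frac{y_b^2}{2R}\Big).$$
If $|y_b|\ge2$, then $W(y_b)-W(0)\ge|y_b|/2$, so $\mu_{b_0}-\mu_b\ge1/9$.

If $|y_b|<2$, then $\mu_{b_0}-\mu_b\ge c'y_b^2$ for some $c'>0$, because $W''$ is twice the normal density and $R\to\infty$. Moreover $|v|\ge2/T$, so $y_b^2\ge4R^2/T^2\asymp1/T$.

Outside $[\eta_1,\eta_2]$, $\mu_b$ is smaller than at the nearer change-point, since $|W'|\le1$ makes $\rho x-W(\rho y)/3$ increasing in $\rho$.

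*Step 3: the remaining splits.* On $(0,b_0]$, the only change-point has energy $(1+o(1))\sqrt2\,\pi$, and the statistic is at least this energy minus $\lambda$. So the interval is split. By Lemma 7.3 and (5), the energy remaining after the split is $O(\lambda)$.

Since $d\gg\lambda^2$, (7) shows that the split is within $O(\lambda^2)$ of $\eta_1$, and that neither piece is split again. The same argument applies to $(b_0,T]$. The output is therefore
$$\eta_1+O(\lambda^2),\qquad b_0,\qquad\eta_2+O(\lambda^2).$$
Trimming has no effect, because $d\gg\log^2T$.

*Step 4: post-processing.* The windows of the first two estimates have length $(1+o(1))d$, and contain no change-point other than $\eta_1$. Since $\Phi^{\rm DC}(\boldsymbol\delta_1)=1$, their statistics are at most
$$(1+o(1))\sqrt d/2+3\lambda=(1+o(1))\,\pi/\sqrt2<\pi.$$
Both estimates are deleted. ∎

**Theorem 4.2.** By Lemma 7.2, the output contains points $b_1<\dots<b_N$ with $|b_r-\eta_r|\le64\pi^2/\kappa_r^2<\Delta/2$. Each segment they define contains at most two change-points, each of energy at most $8\pi$. By (7), its statistic is at most $17L\pi\le\pi^*$. So there is a $\pi^*$-acceptable subset with $N$ points.

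By Lemma 7.2 with $\pi^*$, every $\pi^*$-acceptable subset meets each of $N$ disjoint neighbourhoods of the change-points, with the stated radii. A smallest one therefore has exactly one point in each, and no others. ∎

### 7.6. Proof of Theorem 5.1

Let $F_b$ now contain one entry for each signal row, and put $\Psi(\mathbf z)=\sum_i\{\bar\psi(z_i)-\bar\psi(0)\}$. As $T$ is fixed, the law of large numbers reduces the problem to strict comparisons between the numbers $\Psi(F_b)$.

Suppose $\bar\psi$ is convex. It is also even, analytic and non-constant, so $\Psi>0$ away from the origin. If $\eta_r<b<\eta_{r+1}$, then by Remark 2.1,
$$F_b=\alpha F_{\eta_r}+\alpha'F_{\eta_{r+1}},\qquad\alpha,\alpha'\ge0,\quad\alpha+\alpha'<1,$$
where $F_0=F_T=\mathbf0$. Since the signal is not constant, $\max_r\Psi(F_{\eta_r})>0$. By convexity and $\Psi(\mathbf0)=0$, the value $\Psi(F_b)$ is strictly below this maximum.

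Suppose $\bar\psi$ is not convex. Choose $x,v$ with $2\bar\psi(x)>\bar\psi(x+v)+\bar\psi(x-v)$. Take $T$ even and two rows that jump only at $T/2\pm1$. By (4), the jumps can be chosen so that
$$F_{T/2-1}=(x+v,x-v),\qquad F_{T/2+1}=(x-v,x+v).$$
Then $F_{T/2}=\sqrt{1-4/T^2}\,(x,x)$. For $T$ large enough, $\Psi$ is strictly larger at $T/2$ than at $T/2\pm1$.

For the two examples, write $\psi(x)=h(|x|)\,\mathbb I(|x|>a)$, and let $\phi_0$ be the standard normal density. Then $\bar\psi(\mu)=Q(\mu)+Q(-\mu)$, where $Q(\mu)=\int_a^\infty h(x)\phi_0(x-\mu)\,dx$. Integration by parts gives
$$Q''(\mu)=\{h'(a)+h(a)(a-\mu)\}\,\phi_0(a-\mu)+\int_a^\infty h''(x)\phi_0(x-\mu)\,dx.$$

For $h(x)=x$,
$$\bar\psi''(\mu)=\phi_0(a-\mu)\big[1+a(a-\mu)+\{1+a(a+\mu)\}\exp(-2a\mu)\big],$$
which is negative for large $\mu$.

For $h(x)=x^2-\nu_a$, put $J=\nu_a-a^2\ge0$. We have $\nu_a=1+a\phi_0(a)/\mathbb P(\xi>a)$, so the Mills ratio bound $\mathbb P(\xi>a)\ge a\phi_0(a)/(1+a^2)$ gives $J\le2$. Hence
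$$Q''(\mu)\ge\{(2-J)a+J\mu\}\phi_0(a-\mu)\ge J\mu\,\phi_0(a-\mu).$$
It follows that $\bar\psi''(\mu)\ge J\mu\{\phi_0(a-\mu)-\phi_0(a+\mu)\}\ge0$. ∎
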